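# Dynamic estimation of spectral sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many matrix-vector products (MVPs) are needed to track a spectral sum $\frac1n\operatorname{tr}f(A_i)$ along a slowly varying sequence of large symmetric matrices. Existing dynamic trace estimators save on random probes, but they pay for a full Krylov iteration at every update. We determine how much of this depth can be amortized. For steps measured in Frobenius norm, we characterize the cost for **every continuous $f$ and every sequence of step sizes**, up to logarithmic factors in cost and accuracy, by a local version of polynomial approximation degree. In particular, tracking the spectral density to Wasserstein error $\epsilon$ costs $\Theta\big(\frac1\epsilon(1+\sum_i\min\{1,\alpha_i/\epsilon\})\big)$ MVPs for normalized step sizes $\alpha_i$. This settles a question of Gokhale, Khodak and Silwal (2026). For steps measured in operator norm the answer changes. The log-determinant at large condition number $\kappa$ costs $\tilde\Theta(\kappa^{3/2}\epsilon^{-1/2})$ per unit of Frobenius path length, but only $\tilde\Theta(\kappa^{3/2}\epsilon^{-1/3})$ per unit of operator-norm path length. The same exponents of $\epsilon$ hold for powers, exponentials, inverses and smoothed densities. The cube root appears because old Krylov spaces reveal the second-order effect of a new perturbation, but not its third-order effect.

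## 1 Introduction

Many quantities monitored in an evolving system are nonlinear functions of a spectrum. Examples include log-determinants in Gaussian process training, traces of exponentials of changing graphs, and Hessian spectral densities during optimization (Ghorbani et al., 2019). The usual estimator approximates $f$ by a polynomial of degree $K$ and applies it to random probe vectors. Its cost is the number of probes times the depth $K$.

Dynamic trace estimation reduces the first factor when consecutive matrices are close (Dharangutte and Musco, 2021; Woodruff et al., 2022; Gokhale et al., 2026). However, once $n\ge\epsilon^{-2}$, a single probe already estimates a bounded normalized spectral sum to accuracy $O(\epsilon)$. For large matrices the whole cost is therefore depth. For instance, the dynamic spectral density bound of Gokhale et al. is at least $m/\epsilon$ for $m$ matrices, however small the steps, and they ask whether Chebyshev or Lanczos methods can exploit slow variation. We answer this as part of a general theory.

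1. **General characterization:** We define the *local degree* of a function and show that it governs the cost of tracking its spectral sum under Frobenius steps (Theorems 1 and 2). The algorithm only queries the current matrix. The lower bound holds in polynomial dimension, even with access to all past and future matrices.
2. **Applications:** We obtain matching bounds for the standard spectral sums and for spectral density estimation (Corollaries 3 and 4, Table 1).
3. **Second-order tracking:** Under operator-norm steps, a hierarchy of old Krylov spaces estimates the second-order effect of each update. This improves the dependence on accuracy to $\epsilon^{-1/3}$ (Theorem 5).
4. **Limits of reuse:** No online algorithm improves this exponent, even with unlimited memory and access to all earlier matrices (Theorem 6).

**Related Work.** Woodruff et al. (2022) prove lower bounds for dynamic estimation of the trace itself, where there is no depth to amortize. Static spectral density estimation takes $\Theta(1/\epsilon)$ MVPs for large $n$ (Chen et al., 2021; Braverman et al., 2022; Musco et al., 2026). Dereziński et al. (2026), building on Chewi et al. (2024), show that polynomial inapproximability makes a single spectral sum hard. Our lower bounds use their method, extended to several noncommuting matrices that become available at different times. Krylov recycling is an established numerical technique (Parks et al., 2006; Burke et al., 2022), but we know of no earlier optimal bounds for it on spectral sums. For the functions in Table 1, the best bound we know from earlier methods comes from recomputing whenever the answer may have moved by $\epsilon$. Its dependence on accuracy is $\epsilon^{-1}$.

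## 2 The dynamic spectral sum problem

Let $A_1,\dots,A_m$ be symmetric $n\times n$ matrices with spectra in $[-1,1]$, fixed in advance. Write $\tau(M)=\operatorname{tr}(M)/n$ and $\|M\|_\tau=\|M\|_F/\sqrt n$, and let $\|M\|$ be the operator norm. At time $i$, an **online** algorithm may make MVPs with $A_1,\dots,A_i$ and must then estimate $\tau(f(A_i))$. Only MVPs are counted. The letters $c,C$ denote positive absolute constants that may change from line to line.

We are given **step sizes** $\alpha_2,\dots,\alpha_m$. *Frobenius steps* satisfy $\|A_i-A_{i-1}\|_\tau\le\alpha_i$, and *operator steps* satisfy $\|A_i-A_{i-1}\|\le\alpha_i$. Put
$$P_i=\sum_{j=2}^i\alpha_j,\qquad P=P_m,\qquad N(r)=1+\sum_{i=2}^m\min\{1,\alpha_i/r\}.$$
Then $N(r)\le\min\{m,1+P/r\}$, and $N(r/a)\le aN(r)$ for $a\ge1$.

Time $i$ is an **$r$-checkpoint** if $i=1$ or $\lfloor P_i/r\rfloor>\lfloor P_{i-1}/r\rfloor$. The **$r$-anchor** is the matrix at the latest $r$-checkpoint. It is within distance $r$ of the current matrix.

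**Lemma 1 (Counting moves).** *In either norm:*

*(a) There are at most $2N(r)$ $r$-checkpoints.*

*(b) There are times $1=i_1<\dots<i_T$ with $T\ge N(r)/2$ and the following property. For any $Y_1,\dots,Y_T$ at pairwise distance at most $r$, some sequence obeying the step sizes has $A_{i_t}=Y_t$. For $i_{t-1}<i\le i_t$, its matrix $A_i$ is a known convex combination of $Y_{t-1}$ and $Y_t$, and it is constant after time $i_T$.*

*Proof.* (a) If $b$ steps have $\alpha_i\ge r$, the others form at most $b+1$ runs. A run of total length $s$ contains at most $1+s/r$ checkpoints. Adding time $1$ and the $b$ large steps gives the bound.

(b) Group the steps greedily, closing a group when its sum of $\min\{1,\alpha_i/r\}$ reaches $1$. Closed groups have sum below $2$ and the remainder has sum below $1$. So if $T-1$ groups close, then $T\ge N(r)/2$. Within each group, move along a segment in proportion to $\alpha_i$. ∎

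Static estimation needs one polynomial that approximates $f$ everywhere. In the dynamic problem, an anchor at distance $r$ already locates the eigenvalues up to a root-mean-square displacement of $r$. This motivates our main definition.

**Definition 1 (Local degree).** Let $w_{x,r}(y)=1+(y-x)^2/r^2$. The **local degree** $d_\epsilon(r)$ of $f$ is the least $k\ge0$ such that for every $x\in[-1,1]$, some polynomial $p_x$ of degree at most $k$ satisfies
$$|f(y)-p_x(y)|\le\epsilon\,w_{x,r}(y)\qquad\text{for all }y\in[-1,1].$$
We set
$$Q_\epsilon(f)=\sup_{0<r\le1}N(r)\,d_\epsilon(r).$$

The local degree is nondecreasing in $r$. For continuous $f$ it is zero for small $r$, by uniform continuity. Taking $x=0$ shows that $d_\epsilon(1)$ lies between the ordinary approximation degrees at errors $2\epsilon$ and $\epsilon$.

**Table 1.** Optimal online MVP cost divided by the path length $P$, up to logarithmic factors. The first five rows assume $\alpha_i\le\sigma\sqrt\epsilon$, $P\ge\sigma$ and $K\ge\epsilon^{-4/3}$. The last assumes $\alpha_i\le\epsilon\le P$. Bounds for general step sizes appear in Sections 3 and 4.

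| Application | $f(x)$ | Scale $\sigma$ | Depth $K$ | Frobenius | Operator |
|---|---|---|---|---|---|
| Matrix power | $x^p$ | $1/p$ | $\sqrt p$ | $p^{3/2}\epsilon^{-1/2}$ | $p^{3/2}\epsilon^{-1/3}$ |
| Exponential | $e^{\beta(x-1)}$ | $1/\beta$ | $\sqrt\beta$ | $\beta^{3/2}\epsilon^{-1/2}$ | $\beta^{3/2}\epsilon^{-1/3}$ |
| Log-determinant | $\log(1+\frac1\kappa-x)$ | $1/\kappa$ | $\sqrt\kappa$ | $\kappa^{3/2}\epsilon^{-1/2}$ | $\kappa^{3/2}\epsilon^{-1/3}$ |
| Inverse | $(1+\kappa(1-x))^{-1}$ | $1/\kappa$ | $\sqrt\kappa$ | $\kappa^{3/2}\epsilon^{-1/2}$ | $\kappa^{3/2}\epsilon^{-1/3}$ |
| Smoothed density; Fourier mode | $e^{-x^2/2\sigma^2}$; $\cos\frac x\sigma$ | $\sigma$ | $1/\sigma$ | $\sigma^{-2}\epsilon^{-1/2}$ | $\sigma^{-2}\epsilon^{-1/3}$ |
| Spectral density | all 1-Lipschitz $f$ | – | – | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

### 2.1 Dynamic estimation with known step sizes

For the rest of Section 2, the steps are Frobenius, $f:[-1,1]\to[-1,1]$ is continuous, and $\epsilon,\delta\in(0,\frac12)$.

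**Theorem 1 (Dynamic spectral sums, upper bound).** *Let $n\ge\epsilon^{-2}$ and $\Lambda=\log(2+d_\epsilon(1))$. With probability at least $1-\delta$, the median of $O(\log\frac m\delta)$ independent runs of Algorithm 1 is within $O(\epsilon\Lambda)$ of $\tau(f(A_i))$ for all $i$. The total number of MVPs is*
$$O\big(Q_\epsilon(f)\,\Lambda\log\tfrac m\delta\big).$$

The algorithm splits $f$ into polynomials of geometrically increasing degree. Each piece has its own anchor, and the more expensive pieces are refreshed less often. A single MVP with the current matrix then corrects all pieces to first order.

Call $h$ **$(\eta,r)$-flat** if for every $x\in[-1,1]$ there is an affine $l_x$ with $|h-l_x|\le\eta\,w_{x,r}$ on $[-1,1]$. The next lemma, proved in Appendix A, merges the local polynomials of Definition 1 into a single one.

**Lemma 2 (Local to global).** *For each $k\ge1$ there is a linear map $V_k$ from continuous functions to polynomials of degree less than $2k$. It fixes polynomials of degree at most $k$ and satisfies $\|V_kf\|_\infty\le C\|f\|_\infty$. If $d_\epsilon(r)\le k$, then $f-V_kf$ is $(C\epsilon,r)$-flat.*

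We pass from scalars to matrices as in the standard proof of Klein's inequality. If $B$ and $A$ have orthonormal eigenpairs $(x_j,u_j)$ and $(y_k,v_k)$, let $\pi$ be the probability measure with mass $\langle u_j,v_k\rangle^2/n$ at $(x_j,y_k)$. Then for all functions $a,b$,
$$\int a(x)b(y)\,d\pi=\tau(a(B)b(A)),\qquad\int(y-x)^2\,d\pi=\|A-B\|_\tau^2.\tag{1}$$

**Lemma 3 (Linearization).** *Let $h$ be an $(\eta,r)$-flat polynomial with $r\le1$, and let*
$$s(x)=\frac{h((1-r)x+r)-h((1-r)x-r)}{2r}.$$
*If $A,B$ have spectra in $[-1,1]$ and $\|A-B\|_\tau\le r$, then $\big|\tau\big(h(A)-h(B)-s(B)(A-B)\big)\big|\le10\eta$.*

*Proof.* The points $(1-r)x\pm r$ lie in $[-1,1]$ and within $2r$ of $x$. So $s(x)$ differs from the slope of $l_x$ by at most $5\eta/r$, and
$$|h(y)-h(x)-s(x)(y-x)|\le\eta\,w_{x,r}(y)+\eta+5\eta|y-x|/r\le5\eta\,w_{x,r}(y).$$
Integrate against $\pi$ and use (1). ∎

If $d_\epsilon(1)=0$, the algorithm outputs a constant within $2\epsilon$ of $f$. Otherwise let $L=\lceil\log_2d_\epsilon(1)\rceil$. For $0\le k<d_\epsilon(1)$, let $r(k)$ be the largest $r\in\{\frac12,\frac14,\dots\}$ with $d_\epsilon(r)\le k$. For $0\le\ell<L$ put
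$$r_\ell=r(2^\ell),\qquad h_\ell=V_{2^{\ell+1}}f-V_{2^\ell}f,$$
and let $s_\ell$ be the polynomial that Lemma 3 associates with $h_\ell$ and $r_\ell$.

> **Algorithm 1: Multiscale linearization**
>
> Draw $g\sim\mathcal N(0,I_n)$. For $i=1,\dots,m$:
> 1. For each $\ell$ such that $i$ is an $r_\ell$-checkpoint, set $B_\ell=A_i$ and store $B_\ell g$, $h_\ell(B_\ell)g$ and $s_\ell(B_\ell)g$.
> 2. If $i$ is an $r(0)$-checkpoint, query $A_ig$ and output $g^\top M_ig/n$, where
> $$M_i=(V_1f)(A_i)+\sum_{\ell<L}\big(h_\ell(B_\ell)+s_\ell(B_\ell)(A_i-B_\ell)\big).$$
> 3. Otherwise repeat the previous output.

*Proof of Theorem 1.* Since $V_1f$ is affine, the output is computable from $A_ig$ and the stored vectors.

We have $V_1f+\sum_\ell h_\ell=V_{2^L}f$. This is uniformly within $C\epsilon$ of $f$, because $f$ is within $2\epsilon$ of a polynomial of degree at most $2^L$. By Lemma 2, each
$$h_\ell=(f-V_{2^\ell}f)-(f-V_{2^{\ell+1}}f)$$
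is $(C\epsilon,r_\ell)$-flat. Lemma 3 then gives $|\tau(M_i)-\tau(f(A_i))|\le C\epsilon(L+1)$.

Since $\|h_\ell\|_\infty\le C$ and $\|s_\ell\|_\infty\le C/r_\ell$, we have $\|M_i\|_\tau\le C(L+1)$. The output has mean $\tau(M_i)$ and variance at most $2\|M_i\|_\tau^2/n\le C\epsilon^2(L+1)^2$. Chebyshev's inequality, the median and a union bound give the claimed accuracy at all $r(0)$-checkpoints.

Because $d_\epsilon(r(0))=0$, we have $|f(y)-f(x)|\le2\epsilon\,w_{x,r(0)}(y)$. By (1), the target stays within $4\epsilon$ of its value at the latest $r(0)$-checkpoint.

For the cost, maximality of $r(k)$ gives $d_\epsilon(2r(k))\ge k+1$, so $(k+1)N(r(k))\le2Q_\epsilon(f)$. By Lemma 1(a), one run uses at most
$$2N(r(0))+\sum_{\ell<L}2^{\ell+2}\cdot2N(r_\ell)\le(4+16L)\,Q_\epsilon(f)$$
MVPs. ∎

### 2.2 Dynamic estimation with unknown step sizes

Algorithm 1 uses $\alpha_i$ only from time $i$ onward, and only to place checkpoints. The auto-concentrated norm estimator of Gokhale et al. (2026) spends $O(\log\frac m\delta)$ MVPs per step. With probability $1-\delta/2$, it overestimates every $\|A_i-A_{i-1}\|_\tau$ by a factor between $1$ and $2$. Run it independently of $g$ and use its outputs as step sizes. This at most doubles $N$. So Theorem 1 also holds for unknown step sizes, with $O(m\log\frac m\delta)$ extra MVPs.

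### 2.3 A matching lower bound

**Theorem 2 (Dynamic spectral sums, lower bound).** *Let $r\in(0,1]$ and $n\ge(Cd_\epsilon(r)/(r\epsilon))^C$. Suppose that on every sequence obeying the step sizes, and for each $i$, an algorithm estimates $\tau(f(A_i))$ within $\epsilon/4$ with probability at least $2/3$. Then its expected cost on some such sequence is $\Omega(N(r)d_\epsilon(r))$, even if it may query all $m$ matrices before answering. In particular, the cost is $\Omega(Q_\epsilon(f))$ for large $n$.*

Both of our lower bounds use one indistinguishability lemma, which needs three terms.

- A **model** is a finitely supported random tuple $(M_s)$ of symmetric $d\times d$ matrices.
- Its **inflation** to dimension $n$, a multiple of $d$, is built as follows. Form a block-diagonal tuple in which an outcome of probability $p$ fills $pn/d$ blocks, rounded up or down. Then conjugate the whole tuple by one Haar orthogonal matrix.
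- Fix index sets $\mathcal S_1,\dots,\mathcal S_R$. In round $j$, an algorithm chooses a vector and receives its product with every inflated matrix indexed by $\mathcal S_j$. A word $M_{s_l}\cdots M_{s_1}$, possibly empty, is **admissible** if $s_a\in\mathcal S_{j_a}$ for some $j_1<\dots<j_l$.

**Lemma 4 (Four words suffice).** *Suppose two models of the same dimension $d$ agree on $\mathbb E\operatorname{tr}(w_1^\top w_2w_3^\top w_4)$ for all admissible words $w_1,\dots,w_4$. Suppose all their outcomes have probability at least $p$, and $n\ge(CdR/p)^C$. Then the transcripts of any $R$-round algorithm on the two inflations are within total variation distance $1/100$.*

The proof is in Appendix B.

*Proof of Theorem 2.* We may assume $k=d_\epsilon(r)-1\ge0$. For some $x$, the distance from $f$ to the polynomials of degree at most $k$ exceeds $\epsilon$ in the norm $\sup|\cdot|/w_{x,r}$. By the duality theorem for best uniform approximation, there is a signed measure $\lambda=\lambda^+-\lambda^-$ on at most $k+2$ points that annihilates these polynomials and satisfies
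$$\int w_{x,r}\,d|\lambda|=1,\qquad\int f\,d\lambda>\epsilon.$$
The parts $\lambda^\pm$ have equal mass, at most $1/2$. Let $U$ be uniform on the support of $\lambda$, and define probability measures
$$\mu_\pm=\lambda^\pm+\tfrac{r^2}4U+a\,\delta_x,$$
where $a\ge\frac14$ is fixed by normalization. They have equal moments through degree $k$. Their atoms have mass at least $r^2/(4k+8)$, and $\int(y-x)^2d\mu_\pm\le2r^2$.

Regard $\mu_\pm$ as $1\times1$ models. For $n$ as stated, their inflations $Y$ satisfy $\|Y-xI\|_\tau\le2r$, and the two values of $\tau(f(Y))$ differ by more than $\epsilon/2$. By Lemma 4, $\lfloor k/4\rfloor$ MVPs identify a uniformly random sign with probability at most $0.51$.

Apply Lemma 1(b) with radius $4r$ to $T\ge N(r)/8$ independent inflations $Y_t$ with independent uniform signs. Each MVP with the sequence can be simulated by at most two MVPs with the $Y_t$. Let $q_t$ count those made with $Y_t$.

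The estimate at time $i_t$ identifies the sign of $Y_t$ with probability at least $2/3$. The other $Y_s$ are independent of $Y_t$ and can be simulated for free. Aborting if $q_t$ would exceed $\lfloor k/4\rfloor$ therefore shows
$$\Pr[q_t>\lfloor k/4\rfloor]\ge\tfrac23-0.51.$$
Hence $\mathbb Eq_t=\Omega(k+1)$. Summing over $t$ completes the proof. ∎

## 3 Application: Dynamic estimation of matrix properties

### 3.1 Powers, exponentials, log-determinants and inverses

Call the six functions in the first five rows of Table 1 **standard**. We assume that $\sigma$ and $\epsilon$ are below a small absolute constant. The notation $\tilde O$ hides powers of $\log\frac m{\sigma\epsilon\delta}$, and the upper bounds assume that $n$ exceeds $\epsilon^{-2}$ by such a factor.

The first four functions are of *edge type*, with $K=\sigma^{-1/2}$ and $J=[1-2\sigma,1-\sigma]$. The last two are of *bulk type*, with $K=\sigma^{-1}$ and $J=[\sigma/4,\sigma/2]$. We use two properties.

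**(S1)** On $[-1,1]$, $|f^{(j)}|\le C\sigma^{-j}$ for $1\le j\le4$. On $J$, $|f^{(j)}|\ge c\sigma^{-j}$ for $j=1,2,6$.

**(S2)** Up to uniform error $\epsilon/4$, $f$ is a signed mixture, of total weight $\tilde O(1)$, of functions in a class $\mathcal H$. Here $D=\tilde O(1/\sigma)$, and $\mathcal H=\{x^j:0\le j\le D\}$ for edge type, while $\mathcal H=\{e^{\mathrm i\xi x}:|\xi|\le D\}$ for bulk type.

Property (S1) follows by differentiation, and (S2) by truncating the power series or Fourier integral. Every member of $\mathcal H$ is within $\eta$ of a polynomial of degree $O(\sqrt{D\log(1/\eta)})$ in the edge case (Sachdeva and Vishnoi, 2014), and of degree $O(D+\log(1/\eta))$ in the bulk case, by Taylor's theorem. Both degrees are $\tilde O(K)$ for the values of $\eta$ we use.

**Corollary 3 (Standard spectral sums, Frobenius steps).** *For a standard $f$, any step sizes and large $n$, the optimal cost of tracking $\tau(f(A_i))$ to accuracy $\epsilon$ is*
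$$\tilde\Theta\big(N(\sigma\epsilon)+K\,N(\sigma\sqrt\epsilon)\big).$$

*Proof.* By (S1) and Taylor's theorem, $d_\epsilon(r)=0$ for $r\le c\sigma\epsilon$, and $d_\epsilon(r)\le1$ for $r\le c\sigma\sqrt\epsilon$. By (S2), $d_\epsilon(r)=\tilde O(K)$ for all $r$.

Conversely, $d_\epsilon(r)=0$ forces $|f(x+r)-f(x)|\le3\epsilon$. This fails on $J$ for $r=C\sigma\epsilon$.

Now let $r=C_1\sigma\sqrt\epsilon$ and $k=\max\{1,d_\epsilon(r)\}$. Take second differences with step $r$ at the midpoint of $J$. That of $f$ has magnitude at least $cC_1^2\epsilon$, while that of $f-V_kf$ is $O(\epsilon)$ by Lemma 2. For a large constant $C_1$, it follows that $|(V_kf)''|\ge c\sigma^{-2}$ somewhere on $J$. This derivative is at most $Ck^4\|f\|_\infty$ by Markov's inequality. In the bulk case it is at most $Ck^2\|f\|_\infty$ by Bernstein's inequality. Hence $k=\tilde\Omega(K)$, and $k=\Omega(K)$ when $\|f\|_\infty\le1$.

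Rescale $f$ by $\|f\|_\infty=O(\log\frac1\sigma)$. Then apply Theorem 2, and Theorem 1 with the accuracy reduced by a logarithmic factor. ∎

For example, $\tau(A_i^p)$ can be tracked with $\tilde O(m+\sqrt p+p^{3/2}P/\sqrt\epsilon)$ MVPs. The term proportional to $m$ has no polynomial dependence on $p$.

### 3.2 Spectral density estimation

Let $\mu_A$ be the uniform distribution on the eigenvalues of $A$, and let $W_1$ be the Wasserstein-1 distance.

**Corollary 4 (Dynamic spectral density estimation).** *For small $\epsilon$, any step sizes and large $n$, the optimal online cost of tracking $\mu_{A_i}$ to $W_1$ error $\epsilon$ is $\Theta(N(\epsilon)/\epsilon)$. This holds for both Frobenius and operator steps.*

*Proof.* The Hoffman–Wielandt inequality gives $W_1(\mu_A,\mu_B)\le\|A-B\|_\tau\le\|A-B\|$. So it suffices to solve the static problem to error $\epsilon/2$ at each $\frac\epsilon2$-checkpoint. By Musco et al. (2026, Theorem 1.1), $O(k)$ MVPs give error $O(1/k+\sqrt{\log(k/\delta')\log(k)/n})$ with probability $1-\delta'$. Take $k=C/\epsilon$ and $\delta'=\delta/m$.

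Conversely, $W_1$ error $\epsilon$ determines $\tau(\cos(A_i/\sigma))$ to accuracy $\epsilon/\sigma$. Take $\sigma=C\epsilon$, so that this accuracy is a small constant. For Frobenius steps, the lower bound in Corollary 3 gives $\Omega(N(\epsilon)/\epsilon)$, with no logarithmic loss since $|\cos|\le1$. For operator steps, use Theorem 6 below. ∎

Thus slow variation does help for the spectral density, and recomputing at checkpoints is already optimal.

## 4 Dynamic estimation with operator-norm steps

The hard instance of Theorem 2 may move a small fraction of the eigenvalues a long way. Operator steps forbid this, and the optimal exponent of $\epsilon$ changes.

**Theorem 5 (Operator steps, upper bound).** *For a standard $f$ and operator steps, an algorithm that queries only the current matrix tracks $\tau(f(A_i))$ to accuracy $\epsilon$ at all times, with probability $1-\delta$, using*
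$$\tilde O\big(K\epsilon^{-1/3}(1+P/\sigma)+\epsilon^{-2/3}N(\sigma\epsilon)\big)\quad\text{MVPs.}$$

**Theorem 6 (Operator steps, lower bound).** *Fix a standard $f$ and any operator step sizes. For arbitrarily large $n$, every online algorithm that has error at most $\epsilon$ with probability at least $2/3$ at each time has worst-case expected cost*
$$\Omega\big(K\,N(\sigma\epsilon^{1/3})\big).$$

If $\alpha_i\le\sigma\epsilon^{1/3}$, $P\ge\sigma$ and $K\ge\epsilon^{-4/3}$, both bounds are $\tilde\Theta(KP/(\sigma\epsilon^{1/3}))$.

### 4.1 Second-order corrections from old Krylov spaces

The second-order effect of a perturbation $E$ of $B$ involves traces $\tau(a(B)Eb(B)E)$. Hutchinson's estimator would apply $a(B)$ or $b(B)$ after $E$, which needs a new Krylov iteration. We instead multiply two bilinear forms, $g^\top a(B)Eb(B)g'$ and $g^\top Eg'$. Both can be evaluated from Krylov vectors computed before $E$ arrived.

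Such two-sided sketches are known from Frobenius norm estimation; see Chen et al. (2026). We combine them across anchors in the manner of multilevel Monte Carlo (Giles, 2008).

*Proof of Theorem 5.* By (S2), after reducing $\epsilon$ by a logarithmic factor, it suffices to treat the real part $F$ of a mixture over $\mathcal H$ of total weight at most one.

**Expansion.** Let $B$, $B'$ and $B+E$ be symmetric with spectra in $[-1,1]$. For $h\in\mathcal H$ and $t\in[0,1]$, the product rule or Duhamel's formula gives
$$\|h(B)\|\le1,\qquad\|h(B)-h(B')\|\le D\|B-B'\|,\qquad\big\|\tfrac{d^3}{dt^3}h(B+tE)\big\|\le D^3\|E\|^3.$$
The second derivative of $\tau(h(B+tE))$ at $t=0$ is
$$j\sum_{l=0}^{j-2}\tau(B^lEB^{j-2-l}E)\qquad\text{or}\qquad-\xi^2\int_0^1\tau\big(e^{\mathrm is\xi B}Ee^{\mathrm i(1-s)\xi B}E\big)\,ds.$$
So there is a random triple $\omega=(\theta,a,b)$, with $|\theta|\le1$, $a,b\in\mathcal H$ and a law depending only on $F$, such that
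$$\tau(F(B+E))=\tau\big(F(B)+F'(B)E\big)+\tfrac{D^2}2\,\mathbb E_\omega\,\tau(\Phi_\omega(B)E)+O(D^3\|E\|^3),\tag{2}$$
where $\Phi_\omega(B')=\operatorname{Re}\big(\theta\,a(B')Eb(B')\big)$.

**Levels.** Let $\rho=c(\epsilon/\log\frac1\epsilon)^{1/3}$ and $L=\lceil\log_2\frac1\rho\rceil$. For $0\le\ell\le L$, let $B_\ell$ be the $(2^\ell\rho/D)$-anchor. We use (2) with $B=B_0$ and $E=A_i-B_0$, so $\|E\|\le\rho/D$. Define
$$X_{\ell,\omega}=\Phi_\omega(B_\ell)-\Phi_\omega(B_{\ell+1})\quad(\ell<L),\qquad X_{L,\omega}=\Phi_\omega(B_L).$$
These sum to $\Phi_\omega(B_0)$. Since $\|B_\ell-B_{\ell+1}\|\le3\cdot2^\ell\rho/D$ and $2^L\rho\ge1$, we have
$$\|X_{\ell,\omega}\|\,\|E\|\le\beta_\ell:=6\cdot2^\ell\rho^3/D^2.$$

**Estimator.** At the start, draw independent standard Gaussian vectors $g_j,g_k'$ and independent triples $\omega_{jk}$, for $j,k\le2^L$. Set
$$Z_\ell=\frac1{4^\ell}\sum_{j,k\le2^\ell}\frac{(g_j^\top X_{\ell,\omega_{jk}}g_k')\,(g_j^\top Eg_k')}n.$$
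Then $\mathbb EZ_\ell=\tau(\bar X_\ell E)$, where $\bar X_\ell=\mathbb E_\omega X_{\ell,\omega}$. We bound the variance in three parts.

- Each summand has second moment at most $9\beta_\ell^2$. This follows from Cauchy–Schwarz and $\mathbb E(g^\top Xg')^4\le9\|X\|_F^4$.
- Two summands sharing only $j$ have covariance $\operatorname{Var}(g_j^\top\bar X_\ell Eg_j/n)\le2\beta_\ell^2/n$. The same bound holds when they share only $k$.
- All other pairs are independent.

As $n\ge2^L$, we get $\operatorname{Var}Z_\ell\le13\beta_\ell^2/4^\ell$. So $D^2Z_\ell$ has standard deviation $O(\rho^3)$ at every level.

At each $\frac\epsilon{4D}$-checkpoint, output
$$\frac1n\,g_1^\top\big(F(B_0)+F'(B_0)E\big)g_1+\frac{D^2}2\sum_{\ell=0}^LZ_\ell.$$
Its bias is $O(\rho^3)$ and its standard deviation is $O(n^{-1/2}+L\rho^3)$. Both are below $\epsilon/20$ for a small enough $c$. At other times repeat the last output, which adds error at most $\epsilon/4$. A median of $O(\log\frac m\delta)$ runs gives the required probability.

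**Cost.** Replace $a$, $b$, $F$ and $F'/D$ by polynomial approximations of degree $\tilde O(K)$ and error $\rho^3$. This changes the mean by $O(\rho^3)$ and each $\beta_\ell$ by at most a constant factor.

Whenever $B_\ell$ is set, compute its Krylov spaces of that depth from $g_j$ and $g_j'$ for $j\le2^\ell$. They supply the vectors $a(B_\ell)g_j$ and $b(B_\ell)g_k'$ needed at levels $\ell$ and $\ell-1$. The total cost is
$$\sum_{\ell=0}^L2^\ell\,\tilde O(K)\Big(1+\frac{PD}{2^\ell\rho}\Big)=\tilde O\big(K\epsilon^{-1/3}(1+P/\sigma)\big).$$

The output also needs $Ev=A_iv-B_0v$ for $O(4^L)=\tilde O(\epsilon^{-2/3})$ vectors $v$. The checkpoints of the different levels are nested, so these vectors change only when $B_0$ is set. We compute $B_0v$ at those times, and $A_iv$ at each $\frac\epsilon{4D}$-checkpoint. This costs $\tilde O(\epsilon^{-2/3}N(\sigma\epsilon))$. ∎

### 4.2 Third-order changes cannot be tracked

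Our hard sequence consists of small perturbations of one matrix $X$. Over time, the algorithm can afford to compute exact eigenvectors of $X$, so moment matching alone is not enough. We hide each new bit in the parity of three eigenvalue labels. In the traces of Lemma 4, all earlier work gives access to at most two of the three.

Let $H$ be the adjacency matrix of a triangle. Given measures $\mu_0,\mu_1$ and a bit $b$, draw labels $\zeta\in\mathbb F_2^3$ uniformly subject to $\zeta_1+\zeta_2+\zeta_3=b$. Then draw $x_j\sim\mu_{\zeta_j}$ independently, and put
$$\Psi_b(\eta)=\tfrac13\,\mathbb E\operatorname{tr}f(\operatorname{diag}(x)+\eta H).$$

**Lemma 5 (Parity gadget).** *For a standard $f$, there are finitely supported probability measures $\mu_0,\mu_1$ on $[-1+\sigma,1-\sigma]$, with equal moments through degree $K'=\lfloor cK\rfloor$, such that*
$$|\Psi_0(\eta)-\Psi_1(\eta)|\ge c(\eta/\sigma)^3\qquad\text{for }0\le\eta\le c\sigma.$$

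*Proof.* Write $J=[y_0,y_1]$ and fix a small constant $\gamma$. Give the polynomials of degree at most $K'$ the supremum norm on $[-1+\sigma,1-\sigma]$. If $K'/K$ is small enough, the functional $p\mapsto p(y_0)-p(y_1)$ has norm at most $\gamma$. This follows from Markov's inequality for edge type and Bernstein's for bulk type.

By the Hahn–Banach and Carathéodory theorems, this functional is represented by a finitely supported signed measure $\lambda$ of total variation at most $\gamma$. Its total mass is zero. Let $\mu_0$ and $\mu_1$ be the normalizations of $\delta_{y_0}+\lambda^-$ and $\delta_{y_1}+\lambda^+$. Their moments agree through degree $K'$, and $\nu=\mu_0-\mu_1$ is within $O(\gamma)$ of $\delta_{y_0}-\delta_{y_1}$ in total variation. The laws of $x$ for $b=0$ and $b=1$ differ by $\frac14\nu^{\otimes3}$.

For $j\ge1$, the coefficient of $\eta^j$ in $\operatorname{tr}f(\operatorname{diag}(x)+\eta H)$ is given by the standard divided-difference formula
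$$\frac1j\sum_{l_1,\dots,l_j}f'[x_{l_1},\dots,x_{l_j}]\,H_{l_1l_2}\cdots H_{l_jl_1}.$$
Every term of order at most two omits a coordinate of $x$, so it integrates to zero against $\nu^{\otimes3}$. The third-order coefficient is $2f'[x_1,x_2,x_3]$, which is $O(\sigma^{-3})$. The remainder is $O(\eta^4\sigma^{-4})$, by (S1) and the same formula in the eigenbasis of an intermediate matrix.

Finally, the mean value theorem for divided differences and (S1) give
$$\Big|\int f'[x_1,x_2,x_3]\,d(\delta_{y_0}-\delta_{y_1})^{\otimes3}\Big|=\Big|\int_{J^3}f'[x_1,x_1,x_2,x_2,x_3,x_3]\,dx\Big|\ge\frac{|J|^3}{120}\min_J|f^{(6)}|\ge c\sigma^{-3}.$$
Replacing $\delta_{y_0}-\delta_{y_1}$ by $\nu$ changes this integral by $O(\gamma\sigma^{-3})$. Taking $\gamma$ and $\eta/\sigma$ small proves the claim. ∎

Next we place $T$ such gadgets on the same matrix $X$. Let $\Gamma=\langle a_1,\dots,a_T\mid a_t^3=e\rangle$ be the free product of $T$ cyclic groups of order three. A **$t$-triangle** is a coset $\{g,ga_t,ga_t^2\}$. The triangles are arranged as a tree, and each has one vertex nearest to $e$.

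For $b\in\mathbb F_2^T$, draw labels $\zeta:\Gamma\to\mathbb F_2$ uniformly, subject to every $t$-triangle summing to $b_t$. They can be sampled outward from $e$. Then draw $x_g\sim\mu_{\zeta(g)}$ independently. Let $X=\operatorname{diag}(x_g)$, and let $H_t$ be the adjacency operator of the $t$-triangles. For a word $w$ in these operators, let $\varphi_b(w)$ be the expectation of its $(e,e)$ entry.

**Lemma 6 (Two long words do not see the parity).** *Let $w=uvu'v'$, where $u,u'$ do not contain $H_t$, and $v,v'$ have total length at most $K'$. Then $\varphi_b(w)$ does not depend on $b_t$.*

*Proof.* Expand the entry as a sum over closed walks. Each walk contributes $\mathbb E\prod_gx_g^{n_g}$ for some exponents $n_g$. Let $\Gamma'=\langle a_s:s\ne t\rangle$. During $u$ the walk stays in one left coset of $\Gamma'$, and likewise during $u'$. Outside these two cosets $n_g\le K'$, so $\mathbb E[x_g^{n_g}\mid\zeta]$ does not depend on $\zeta$. It therefore suffices to show that the law of $\zeta$ on two cosets does not depend on $b_t$.

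We construct $\chi:\Gamma\to\mathbb F_2$ that vanishes on both cosets, sums to $1$ on every $t$-triangle, and sums to $0$ on all other triangles. Since $\Gamma=\Gamma'*\langle a_t\rangle$, the cosets of $\Gamma'$ and the $t$-triangles are the nodes of a tree, adjacent when they intersect. Set $\chi=0$ on all cosets along the path joining the two given ones, and extend outward.

- A $t$-triangle, when reached, has at most two assigned vertices. So its sum can be made $1$.
- A new coset, when reached, has one assigned vertex. Its own triangles form a tree, so their sums can all be made $0$.

The map $\zeta\mapsto\zeta+\chi$ carries the label law for $b_t$ to the law for $b_t+1$, and it changes nothing on the two cosets. ∎

To obtain finite matrices, we adapt the periodic approximation argument of Bowen (2003).

**Lemma 7 (Finite model).** *For each $R\ge1$ and each $b$, there is a model $(X,H_1,\dots,H_T)$, of dimension $d$ independent of $b$, with $\mathbb E\operatorname{tr}(w)/d=\varphi_b(w)$ for all words of length at most $R$. It satisfies $\|X\|\le1-\sigma$, $\|H_t\|\le2$ and $\mathbb E\operatorname{tr}f(X+\eta H_t)/d=\Psi_{b_t}(\eta)$.*

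*Proof.* Let $|g|$ be word length in the generators $a_t^{\pm1}$, and let $\mathcal B=\{g:|g|\le R\}$. Let $\Sigma$ be the set of labelings of $\mathcal B$ that satisfy all triangle constraints inside $\mathcal B$. Its size does not depend on $b$, and $\zeta|_{\mathcal B}$ is uniform on it.

Let $\mathcal B_t$ consist of the elements $a_t^jg$, where $|g|\le R-1$ and $g$ does not begin with $a_t^{\pm1}$. This is a connected union of triangles inside $\mathcal B$. It contains the ball of radius $R-1$ and is invariant under left multiplication by $a_t$. Let $\Sigma_t$ be its set of valid labelings. Extending outward shows that the restriction $\Sigma\to\Sigma_t$ is onto, with fibers of equal size. So we may identify $\Sigma$ with $\Sigma_t\times F_t$ for a finite set $F_t$.

Let $a_t$ act on $\Sigma_t$ by $(\zeta\cdot a_t)(g)=\zeta(a_tg)$, and trivially on $F_t$. The cube of this permutation is the identity, so we obtain a right action of $\Gamma$ on $\Sigma$. It satisfies $(\zeta\cdot a_t^{\pm1})(g)=\zeta(a_t^{\pm1}g)$ for $|g|\le R-1$. Applying this repeatedly gives $(\zeta\cdot g)(e)=\zeta(g)$ for all $g\in\mathcal B$.

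Free products of finite groups are residually finite, so some finite quotient $\bar\Gamma$ of $\Gamma$ is injective on $\mathcal B$. Let $\Gamma$ act on both factors of $\Omega=\Sigma\times\bar\Gamma$, and give the point $(\zeta,\bar g)$ the label $\zeta(e)$. On $\mathbb R^\Omega$, let $H_t$ be the adjacency matrix of the triangles formed by the orbits of $a_t$. Let $X$ be diagonal, with independent entries drawn from $\mu_0$ or $\mu_1$ according to the labels.

For a uniform $\omega\in\Omega$, the map $g\mapsto\omega\cdot g$ is injective on $\mathcal B$, and it pulls the labels back to a uniform element of $\Sigma$. This gives the trace identity. The matrix $X+\eta H_t$ is a direct sum of $3\times3$ blocks, and a uniformly chosen block has the law defining $\Psi_{b_t}$. ∎

*Proof of Theorem 6.* Take $\eta=C\sigma\epsilon^{1/3}$, so that $|\Psi_0(\eta)-\Psi_1(\eta)|\ge3\epsilon$ by Lemma 5. Let $i_1,\dots,i_T$ be the times given by Lemma 1(b) for radius $4\eta$. Then $T=\Omega(N(\sigma\epsilon^{1/3}))$. Put $i_0=0$, $k=\lfloor K'/4\rfloor$ and $Q=T(k+1)$.

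Draw $b$ uniformly, and inflate the model of Lemma 7 with $R=4(Q+k)$ to a large dimension $n$. The matrices $Y_t=X+\eta H_t$ have spectra in $[-1,1]$ and pairwise operator distance at most $4\eta$. Run the algorithm on the sequence through them given by Lemma 1(b). As $n\to\infty$, $\tau(f(Y_t))$ tends to $\Psi_{b_t}(\eta)$. So for large $n$, the estimate at time $i_t$ identifies $b_t$ with probability at least $2/3$.

Let $q$ be the total number of MVPs, and let $q_t$ be the number made at times in $(i_{t-1},i_t]$. Fix $t$ and all bits other than $b_t$. If $q\le Q$ and $q_t\le k$, the run up to time $i_t$ can be simulated by

- $Q$ rounds with access to $X,H_1,\dots,H_{t-1}$, followed by
- $k$ rounds that also have access to $H_t$.

Every admissible word for this schedule has the form $w_j=v_ju_j$, where $v_j$ has length at most $k$ and $u_j$ avoids $H_t$. By cyclicity of the trace,
$$\operatorname{tr}(w_1^\top w_2w_3^\top w_4)=\operatorname{tr}\big((u_4u_1^\top)(v_1^\top v_2)(u_2u_3^\top)(v_3^\top v_4)\big).$$
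By Lemmas 6 and 7, the expectation of this trace in the model does not depend on $b_t$. By Lemma 4, the simulation, aborted if it exceeds either budget, identifies $b_t$ with probability at most $0.51$. Averaging over the other bits gives
$$\Pr[q_t>k]+\Pr[q>Q]\ge\tfrac23-0.51>0.15.$$
Sum over $t$ and apply Markov's inequality to both terms:
$$0.15\,T\le\frac{\mathbb Eq}{k+1}+\frac{T\,\mathbb Eq}Q=\frac{2\,\mathbb Eq}{k+1}.$$
Since $k+1=\Omega(K)$, the theorem follows. ∎

## 5 Conclusion

Under Frobenius steps, the local degree determines how much Krylov depth can be amortized, for every continuous spectral sum of a large matrix. Under operator steps, second-order corrections give a further polynomial saving for the standard functions, and third-order corrections cannot improve on it.

Several questions remain. The dimension in Theorem 6 is not polynomially bounded, and that theorem applies only to online algorithms. We have shown that Theorems 5 and 6 match only in the regime stated after them. Finally, the upper bounds assume a sequence fixed in advance and $n$ at least about $\epsilon^{-2}$. In smaller dimensions, the number of probes and their depth would have to be amortized together.

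## 6 AI Disclosure Statement

This paper, including its proofs, was written by a language model.

## Appendix A: From local to global approximation

*Proof of Lemma 2.* We use a smooth de la Vallée Poussin mean. Fix an even real function $\psi$ whose Fourier transform $\hat\psi$ is smooth, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$. Then $\psi$ is entire, and $|\psi(s+\mathrm is')|\le C(1+|s|)^{-6}$ for $|s'|\le1$. Define
$$(V_kh)(\cos\theta)=\int_{\mathbb R}h(\cos t)\,k\,\psi(k(\theta-t))\,dt.$$
This multiplies the $j$th Chebyshev coefficient by $\hat\psi(j/k)$, which gives the degree bound and the reproducing property. Integrability of $\psi$ gives the norm bound. By analytic continuation, the formula also holds for complex $\theta$ with $|\operatorname{Im}\theta|\le1/k$.

Now suppose $d_\epsilon(r)\le k$ and fix $x$. Put
$$h=f-p_x,\qquad q=V_kh,\qquad\rho=\frac{\sqrt{1-x^2}}k+\frac1{k^2}.$$
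Then $f-V_kf=h-q$ and $|h|\le\epsilon\,w_{x,r}$. It suffices to find an affine function within $C\epsilon\,w_{x,r}$ of $q$.

Let $y=\cos\theta$ with $\theta$ real. We have $|\cos t-y|\le\sqrt{1-y^2}\,|t-\theta|+(t-\theta)^2/2$ and
$$\frac{\sqrt{1-y^2}}k\le\frac{\sqrt{1-x^2}+\sqrt{2|y-x|}}k\le\rho+|y-x|.$$
Hence $|\cos t-x|\le2(\rho+|y-x|)(1+k|t-\theta|)^2$. Substituting this into the integral gives
$$|q(\cos(\theta+\mathrm is))|\le C\epsilon\Big(1+\frac{\rho^2+(y-x)^2}{r^2}\Big)\qquad\text{for }|s|\le1/k.\tag{3}$$
If $\rho\le r$, the case $s=0$ shows that the zero function works.

Suppose $\rho>r$. The points $z=\cos(\theta+\mathrm is)$ with $|s|\le1/k$ fill an ellipse with foci $\pm1$. They satisfy
$$|z-x|^2=(y-x\cosh s)^2+(1-x^2)\sinh^2s,\qquad2\cosh s=|z-1|+|z+1|\le2|z-x|+2.$$
So on the boundary of the ellipse,
$$|z-x|\ge\max\Big\{\frac{\sqrt{1-x^2}}k,\ \frac1{2k^2}\Big\}\ge\frac\rho3.$$
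The disc $|z-x|\le\rho/3$ therefore lies in the ellipse. On this disc $|y-x|\le|z-x|+\cosh s-1\le2\rho$, so (3) gives $|q(z)|\le C\epsilon\rho^2/r^2$.

Let $l$ be the tangent line of $q$ at $x$. Cauchy's estimates give $|q(y)-l(y)|\le C\epsilon(y-x)^2/r^2$ for $|y-x|\le\rho/6$. They also give $|l(y)|\le C\epsilon(\rho^2+\rho|y-x|)/r^2$ for all $y$. For $|y-x|>\rho/6$, this and (3) bound both $|l(y)|$ and $|q(y)|$ by $C\epsilon(y-x)^2/r^2$. Thus $|q-l|\le C\epsilon\,w_{x,r}$ on $[-1,1]$. ∎

## Appendix B: Indistinguishability under adaptive queries

We follow the two steps that Chewi et al. (2024) use for a single matrix. First we reduce to nonadaptive Krylov data, and then we approximate those data by a Gaussian.

The second step uses the following known fact (Jiang and Li, 2015; Bubeck et al., 2016; Rácz and Richey, 2019; see also Chewi et al., 2024). A standard $a\times a$ Wishart matrix with $b$ degrees of freedom is within total variation $O(\sqrt{a^3/b})$ of $bI+\sqrt b\,G$. Here $G$ is symmetric with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it.

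*Proof of Lemma 4.* **Removing adaptivity.** Fix the algorithm's random choices. Write the input as $(O\bar M_sO^\top)_s$, with $\bar M_s$ block diagonal and $O$ Haar.

We give the algorithm extra information, in the form of a list $F_j$ of vectors that is initially empty. In round $j$, it names a unit vector $y_j\perp F_{j-1}$ such that its query lies in the span of $F_{j-1}$ and $y_j$. We form $F_j$ by appending $y_j$, and then appending the products of all listed vectors with all matrices indexed by $\mathcal S_j$. The matrices generate an algebra of dimension at most $d^2/p$. So the list spans at most $Rd^2/p<n$ dimensions, and $y_j$ always exists.

Let $\bar F_j=O^\top F_j$. We claim that, given $(F_j,\bar F_j)$, the matrix $O$ is uniform among orthogonal matrices mapping $\bar F_j$ to $F_j$. Assume this for $j-1$ and reveal round $j$ in two stages.

1. The vector $O^\top y_j$ is uniform on the unit sphere of $\bar F_{j-1}^\perp$. We may generate it as the normalized projection of a fresh standard Gaussian vector $g_j$. This determines $\bar F_j$.
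2. The list $F_j=O\bar F_j$ is then uniform among lists that extend $(F_{j-1},y_j)$ and have the same Gram matrix as $\bar F_j$.

Each stage only conditions on the action of $O$ or $O^\top$ on vectors already determined, so the claim holds for $j$.

It follows that the transcript can be sampled from the Gram matrix of $\bar F_R$, without knowing the model. By Gram–Schmidt, that Gram matrix is in turn a fixed function of the array
$$\mathcal Z=\big(\langle w(\bar M)g_j,\ w'(\bar M)g_k\rangle\big),\qquad j,k\le R,\quad w,w'\text{ admissible}.$$
It remains to compare the laws of $\mathcal Z$ under the two models.

**Gaussian approximation.** For each block, stack the corresponding coordinates of $g_1,\dots,g_R$ into a vector in $\mathbb R^{dR}$. For an outcome $\omega$ of probability $p_\omega$, let $W_\omega$ be the sum of the outer products of these vectors over the blocks equal to $\omega$. The $W_\omega$ are independent Wishart matrices. Writing $W_\omega^{kj}$ for their $d\times d$ sub-blocks, the entries of $\mathcal Z$ are
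$$\sum_\omega\operatorname{tr}\big(w(\omega)^\top w'(\omega)\,W_\omega^{kj}\big).$$

Replace each $W_\omega$ by $b_\omega I+\sqrt{b_\omega}\,G_\omega$, where $b_\omega=p_\omega n/d$. Including the effect of rounding $b_\omega$, each replacement costs $O(\sqrt{(dR)^3/b_\omega})$ in total variation. There are at most $1/p$ outcomes, so the total is below $1/200$ for the stated $n$.

After the replacement, $\mathcal Z$ is Gaussian. Its means are $\frac nd\,\mathbf 1_{j=k}\,\mathbb E\operatorname{tr}(w^\top w')$. Since
$$\operatorname{Cov}\big(\operatorname{tr}(UG),\operatorname{tr}(U'G)\big)=\operatorname{tr}(UU')+\operatorname{tr}(U^\top U'),$$
its covariances are sums of terms $\frac nd\,\mathbb E\operatorname{tr}(w_1^\top w_2w_3^\top w_4)$ with admissible words. By hypothesis, both models give the same Gaussian. The triangle inequality completes the proof. ∎
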